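# Thickness-Uniform Optimal Convergence of Integrated Cauchy Collocation for a Convection–Diffusion Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Integrated Cauchy networks approximate thin layers exponentially well, but a physics-informed solver returns a minimizer of a collocation loss rather than a best approximant. We ask how accurate these minimizers are. We answer this for the one-dimensional outflow layer with $M$ atoms and $4M-1$ nodes, the largest number for which the loss can vanish. Zero-loss networks correspond to eigenvectors of Richardson's pairing Hamiltonian, and its ground state selects a principal solution.

We prove a criterion for the principal solution to be a network and determine its exact convergence rate from the node distribution. On an explicit graded grid, the scaled value, gradient, and curvature error on the whole domain is $(86.28\ldots+o(1))^{-M}$, however thin the layer. No thickness-uniform approximation from the trial space is faster. An equispaced layer grid gives the rate $9^{-M}$, and the uniform grid has the sharp mesh Péclet threshold $\log(1+\sqrt2)$. One grid can carry both an optimally convergent zero-loss network and another with error at least $1/2$.

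## 1 Introduction

The standard test of a discretization for convection-dominated transport is the outflow layer
$$
-\varepsilon u''-u'=0\quad\text{in }(0,1),\qquad u(0)=1,\quad u(1)=0. \tag{1}
$$
Its first two derivatives have sizes $\varepsilon^{-1}$ and $\varepsilon^{-2}$, so errors are measured in
$$
\|v\|_\varepsilon=\|v\|_{L^\infty(0,1)}+\varepsilon\|v'\|_{L^\infty(0,1)}+\varepsilon^2\|v''\|_{L^\infty(0,1)}.
$$
For classical schemes, solving the discrete form of (1) exactly reveals both Péclet restrictions and the benefit of layer-adapted meshes [1].

Guo, Li, and Xia [2] proposed the integrated Cauchy trial space $\mathcal V_M$. In one dimension it consists of the functions
$$
G(x)=a_0+\sum_{m=1}^M\Big[A_m\arctan\frac{x-s_m}{\rho_m}+\frac{B_m}2\log\big((x-s_m)^2+\rho_m^2\big)\Big],\qquad \rho_m>0 .
$$
They proved a best-approximation bound $C\sigma^{-M}$, for some $\sigma>1$, on a patch whose width is comparable to the layer thickness. Their strong-form method minimizes, up to positive weights,
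$$
\sum_{j=1}^N|\varepsilon G''(x_j)+G'(x_j)|^2+|G(0)-1|^2+|G(1)|^2 \tag{2}
$$
for given nodes $0\le x_1<\dots<x_N\le1$. Their analysis leaves the accuracy of the minimizers open. This suggests a question: *which networks have zero loss, and can they match the best approximation uniformly in $\varepsilon$?*

Robust expression rates for other activations are known [3, 4], and they also concern the existence of approximants. Other work builds the layer profile into the ansatz [5], or obtains convergence by regularizing the loss or restricting the admissible networks [6, 7]. We know of no earlier exact rate for minimizers of (2) with free centers and widths.

The present work uses the fact that $G'$ is rational. Collocation then prescribes the zeros of a Wronskian, a problem related to the Gaudin model by Mukhin, Tarasov, and Varchenko [8]. The poles of $G'$ satisfy Richardson's equations from the theory of superconductivity [9, 10]. Gaudin computed their continuum limit under the assumption that the roots fill an arc. The gap equations, the field $h$, and the critical value $\sinh P=1$ used below appear in that calculation, as presented by Román, Sierra, and Dukelsky [11].

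Our proofs do not use the arc assumption, and a limiting root distribution would not answer our question. A single real pole takes the solution out of $\mathcal V_M$, and the error is exponentially small.

The closest rigorous approximation results concern values rather than residuals. They are the solution of the "1/9" problem by Gonchar and Rakhmanov [12], and the analysis of rational interpolation of $e^z$ at sublinearly growing nodes by Claeys and Wielonsky [13].

Our contributions are as follows.

- **A selection rule.** Zero-loss networks are finite in number. The principal one, when it exists, uniquely minimizes the sum of the atom centers (Theorem 1).
- **Exact rates.** For general, possibly unbounded, distributions of the stretched nodes, we give an existence criterion and the exact exponential rate (Theorem 3).
- **Optimality.** On an explicit grid, collocation attains the best thickness-uniform rate of the trial space (Corollary 3).
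- **Two failure mechanisms.** The principal solution acquires a real pole above a sharp Péclet threshold (Corollary 1), and other zero-loss networks can miss the layer (Theorem 4).

Section 2 describes the zero-loss networks. Section 3 proves the rate formula, Section 4 applies it to four grids, and Section 5 discusses limitations.

## 2 Zero-Loss Integrated Cauchy Networks

Throughout, $n=2M$, $N=2n-1$, $\beta=1/\varepsilon$, and $\omega(x)=\prod_j(x-x_j)$.

### 2.1 Collocation as a Wronskian equation

A *pair* consists of real monic polynomials $p,q$ of degrees $n-1,n$ satisfying
$$
p'q-pq'+\beta pq=\beta\omega. \tag{3}
$$
For a pair, put $f_+=pe^{\beta x}/q$ and $f_-=1/f_+$. Then
$$
f_+'=\beta\omega e^{\beta x}/q^2,\qquad f_-'=-\beta\omega e^{-\beta x}/p^2. \tag{4}
$$
By (3), a zero of $q$ that is not a node is simple and is not a zero of $p$. If this applies to all zeros $\zeta_1,\dots,\zeta_n$, the vanishing of the residues of $f_+'$ gives Richardson's equations
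$$
\beta+\sum_{j}\frac1{\zeta_m-x_j}=\sum_{l\ne m}\frac2{\zeta_m-\zeta_l}. \tag{5}
$$
Conversely, a conjugation-invariant solution of (5) gives a pair by partial fractions.

**Proposition 1 (Wronskian form).** *The zero-loss networks are exactly the functions*
$$
G(x)=\int_x^1\frac pq\Big/\int_0^1\frac pq, \tag{6}
$$
*where $(p,q)$ is a pair, $q$ has no real zero, and the denominator is nonzero. With more than $4M-1$ nodes there is no zero-loss network.*

*Proof.* For nonconstant $G\in\mathcal V_M$, write $G'=cp/q$, where $q=\prod_m((x-s_m)^2+\rho_m^2)$ and $p$ is monic of degree below $n$. The numerator $p'q-pq'+\beta pq$ of the residual has degree $\deg p+n\le N$ and leading coefficient $\beta$. This gives necessity and the last assertion. Conversely, the poles of $p/q$ are simple and nonreal, and each conjugate pair integrates to one atom. ∎

### 2.2 The principal solution

Consider functions $\psi$ on the $n$-element subsets $S\subset\{1,\dots,N\}$. Let $\mathsf n_j$ be multiplication by $1_{j\in S}$, and let $\Pi_{jk}$ exchange the indices $j$ and $k$. For $|S'|=n-1$, set $D\psi(S')=\sum_{j\notin S'}\psi(S'\cup\{j\})$. Define the symmetric operators
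$$
H_j=\beta\mathsf n_j+\sum_{k\ne j}\frac{1-\Pi_{jk}}{x_j-x_k},\qquad
H=\sum_jx_jH_j=\beta\sum_jx_j\mathsf n_j+n^2-D^*D .
$$
By the Perron–Frobenius theorem, the least eigenvalue of $H$ is simple. Its positive unit eigenvector $\psi_\beta$ is real analytic in $\beta$, and $\psi_0$ is constant.

The following formulas are classical [9, 10, 11]. We verify them in our normalization.

**Lemma 1 (Richardson–Gaudin vectors).** *Let $(p,q)$ be a pair such that no zero of $q$ is a node. Put $w_{jm}=(x_j-\zeta_m)^{-1}$ and $\psi(S)=\operatorname{per}(w_{jm})_{j\in S,\,m\le n}$. Then $\psi\neq0$ and*
$$
H_j\psi=\frac{q'(x_j)}{q(x_j)}\,\psi,\qquad H\psi=\Big(n^2+\beta\sum_m\zeta_m\Big)\psi .
$$

*Proof.* For a bijection $\pi:S\to\{1,\dots,n\}$, let $w_\pi=\prod_{i\in S}w_{i\pi(i)}$. The identity $w_{km}-w_{jm}=(x_j-x_k)w_{jm}w_{km}$ gives the first formula when $j\notin S$. For $j\in S$, the same identity and (5) give
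$$
\Big(H_j-\sum_mw_{jm}\Big)\psi(S)=\sum_{k\in S\setminus\{j\}}\sum_\pi w_\pi\Big[w_{k\pi(j)}-w_{j\pi(k)}+\frac2{\zeta_{\pi(j)}-\zeta_{\pi(k)}}\Big].
$$
Each summand changes sign when $\pi(j)$ and $\pi(k)$ are exchanged, so the sum vanishes. Multiplying (5) by $\zeta_m$ and summing gives the eigenvalue of $H$.

Borchardt's identity states that $\det(w_{jm}^2)=\det(w_{jm})\operatorname{per}(w_{jm})$. If $\psi=0$, some nontrivial sum $\sum_mc_m(x-\zeta_m)^{-2}$ would therefore vanish at all $2n-1$ nodes. This is impossible, since its numerator has degree at most $2n-2$. ∎

**Theorem 1 (Principal pair and selection).** *Set*
$$
\Lambda_j=\int_0^\beta\langle\psi_t,\mathsf n_j\psi_t\rangle\,dt\in(0,\beta). \tag{7}
$$

*(a) There is a unique pair, called principal, for which $q$ and $pe^{\beta x}$ solve*
$$
y''-\Big(\beta+\frac{\omega'}\omega\Big)y'+\sum_j\frac{\Lambda_j}{x-x_j}\,y=0. \tag{8}
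$$
*It is continuous in $\beta$. In the variable $t=\beta x$, it tends as $\beta\to0$ to the monic type $(n-1,n)$ Padé pair of $e^{-t}$.*

*(b) There are at most $\binom{4M-1}{2M}$ zero-loss networks. If the principal pair defines a network, that network has strictly the smallest value of $\sum_ms_m$ among them.*

*(c) A zero-loss network is principal if none of its poles $s_m\pm i\rho_m$ lies in the closed disc with diameter $[x_1,x_N]$.*

*Proof.* For any pair, (3) shows that $q$ and $pe^{\beta x}$ solve an equation of the form (8), with coefficients satisfying $q'(x_j)=\Lambda_jq(x_j)$ and $\sum_j\Lambda_j=n\beta$. Whenever this sum rule holds, comparison of leading terms shows that nonzero solutions of these two forms have $\deg q=n$ and $\deg p=n-1$. Hence the equation determines the pair.

(a) In the variable $t$, the nodes tend to zero with $\beta$. The limiting equation (3) has right side $t^N$. It is solved by the Padé pair, for which $p_0e^t-cq_0=O(t^{N+1})$ and $cq_0(0)\ne0$.

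Let $(\dot p,\dot q)$ lie in the kernel of the linearization, with $\deg\dot p\le n-2$ and $\deg\dot q\le n-1$. In terms of Wronskians,
$$
\operatorname{Wr}(q_0,\dot pe^t-c\dot q)=-\operatorname{Wr}(\dot q,p_0e^t-cq_0)=O(t^N).
$$
Thus $\dot pe^t-c\dot q-c'q_0=O(t^{N+1})$ for some $c'$. This function solves a constant-coefficient equation of order $N+1$, so it vanishes. It follows that $\dot p=\dot q=0$.

The implicit function theorem now gives a pair for small $\beta$, with $\beta\zeta_m$ tending to nonzero limits. The vector in Lemma 1 is then asymptotically proportional to the constant vector, so it is the ground state. Hence $H_j\psi_\beta=\tilde\Lambda_j\psi_\beta$, where $\tilde\Lambda_j=\langle\psi_\beta,H_j\psi_\beta\rangle$. This identity extends to all $\beta$ by analyticity. Differentiating it and using $H_j\psi_0=0$ at $\beta=0$ shows that $\tilde\Lambda_j$ equals (7).

Existence of the two polynomial solutions is expressed by the vanishing of minors that are analytic in $\beta$, so it persists for all $\beta>0$. The monic solutions are unique, hence analytic in $\beta$, and (3) persists as well.

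(b) Distinct networks give joint eigenvectors with distinct tuples $(\Lambda_j)$, so these vectors are linearly independent. Their $H$-eigenvalues are $n^2+2\beta\sum_ms_m$, and only the principal pair gives the ground state.

(c) The number $\psi(S)$ is the coefficient of $\prod_{j\in S}\xi_j$ in
$$
\prod_{m=1}^M\sum_{j,k}\xi_j\xi_k\operatorname{Re}\frac1{(x_j-s_m-i\rho_m)(x_k-s_m+i\rho_m)} .
$$
The hypothesis makes every real part positive. Thus $\psi>0$, and $\psi$ is the ground state. ∎

## 3 Exact Convergence Rates

### 3.1 The limiting equation in the stretched coordinate

We pass to $z=x/(N\varepsilon)$ and keep the names $p,q,\omega,f_\pm$. Then $\beta=N$, the nodes are $z_j=x_j/(N\varepsilon)$, and the domain is $[0,\ell_N]$ with $\ell_N=1/(N\varepsilon)$. In this section the pair is principal, $\varepsilon$ may depend on $N$, and
$$
\nu_N=\frac1N\sum_j\delta_{z_j}\longrightarrow\nu
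$$
weakly, where $\nu$ is a probability measure on $[0,\infty)$. No moment condition is imposed.

Write $R(z)=\sqrt{(z-\mu)^2+\Delta^2}$, using the principal branch on $\Omega=\mathbb C\setminus\{\mu+iy:|y|\ge\Delta\}$. The *gap equations* are
$$
\int\frac{d\nu}R=\lambda,\qquad\int\frac{x-\mu}{R(x)}\,d\nu(x)=0. \tag{9}
$$
We assume that $\nu$ is *regular*, meaning that (9) has a solution with $\Delta>0$ for $\lambda=1$. Define
$$
h(z)=R(z)\int\frac{d\nu(x)}{(z-x)R(x)},\qquad a(z)=\lambda+\int\frac{d\nu(x)}{z-x},
$$
$$
C(z)=\frac{a(z)-h(z)}2=\frac\lambda2-\frac12\int\frac{R(z)-R(x)}{(z-x)R(x)}\,d\nu(x). \tag{10}
$$
The function $C$ is holomorphic in $\Omega$. Unless stated otherwise, $\lambda=1$.

The rate will be governed by $\Phi(z)=\operatorname{Re}\int_{\mu+i\Delta}^zh$. For any $z_*\in\Omega$ in the upper half-plane,
$$
\Phi(z)=\Phi(z_*)+\operatorname{Re}\int_{z_*}^z(1-2C)+\int\log\Big|\frac{z-x}{z_*-x}\Big|\,d\nu(x). \tag{11}
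$$
This formula extends $\Phi$ subharmonically to $\Omega$. Since $\operatorname{Im}h<0$ on the segment from $\mu$ to $\mu+i\Delta$, we have $\Phi(\mu)<0$.

Let $\Phi_N$ denote (11) with $\nu_N$ in the last integral. That integrand tends to zero as $x\to\infty$, so the usual convergence properties of potentials apply:
$$
\limsup\Phi_N(w_N)\le\Phi(w)\ \text{ if }w_N\to w\in\Omega,\qquad \Phi_N\to\Phi\ \text{ in }L^1_{\rm loc}(\mathbb R). \tag{12}
$$

**Lemma 2 (Limiting coefficients).** *Uniformly on each half-plane $\operatorname{Im}z\ge y_0>0$,*
$$
a_N:=1+\frac1N\sum_j\frac1{z-z_j}\to a,\qquad b_N:=\frac1{N^2}\sum_j\frac{\Lambda_j}{z-z_j}\to b:=C(a-C).
$$

*Proof.* **Step 1: dependence on $\lambda$.** Put $X=x-\mu$, $s=\Delta^2$, and $I_k=\int X^kR^{-3}d\nu$. The second equation in (9) determines $\mu$ smoothly from $s$. Differentiating both equations gives
$$
\dot\mu I_1-\tfrac12\dot sI_0=\dot\lambda,\qquad \dot\mu sI_0+\tfrac12\dot sI_1=0 .
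$$
Thus $d\lambda/ds<0$. Since also $\lambda\le1/\Delta$, system (9) has a unique solution, smooth in $\lambda$, for every $\lambda\in(0,1]$.

The same relations give $R\,\partial_\lambda h=z-\mu$. Moreover, $0\le C\le\lambda$ on $\mathbb R$ by (10). Consequently, on $\mathbb R$,
$$
C_\lambda=\int_0^\lambda\theta_t\,dt,\qquad\theta=\frac12\Big(1-\frac XR\Big). \tag{13}
$$
For real $z$, consider
$$
\lambda C(z)-C(z)^2+\int\frac{C(z)-C(x)}{z-x}\,d\nu(x).
$$
Substituting (10) and (13) shows that its $\lambda$-derivative vanishes. It tends to zero with $\lambda$, because $|C'|\le\lambda/(2\Delta)$. By analytic continuation, $C(a-C)=\int C(x)(z-x)^{-1}d\nu(x)$.

By (7), (13), and dominated convergence, it now suffices to show, for fixed $\lambda$ and $\psi=\psi_{\lambda N}$, that
$$
\frac1N\sum_j\langle\psi,\mathsf n_j\psi\rangle\,\delta_{z_j}\to\theta\,d\nu\quad\text{weakly}. \tag{14}
$$
The unit vector $\psi$ minimizes
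$$
\mathcal E(\psi)=\frac\lambda N\sum_jX(z_j)\langle\psi,\mathsf n_j\psi\rangle-\frac{\|D\psi\|^2}{N^2}.
$$
Note that $\int\theta\,d\nu=\frac12$, $X=R(1-2\theta)$, and $\sqrt{\theta(1-\theta)}=\Delta/(2R)$. Hence
$$
e:=\lambda\int X\theta\,d\nu-\Big(\int\sqrt{\theta(1-\theta)}\,d\nu\Big)^2=-\lambda\int R\theta^2d\nu .
$$

**Step 2: upper energy bound.** We use the number-projected BCS trial state. Fix a large $T$ that is not an atom of $\nu$. Select each index with $z_j\le T$ independently with probability $\theta_j=c_N\theta(z_j)$, where $c_N$ is chosen so that $\sum\theta_j=n$. These probabilities stay away from $0$ and $1$, and $\lim_Nc_N\to1$ as $T\to\infty$. Set $\theta_j=0$ for the other indices.

An integer mean of a sum of independent Bernoulli variables is a mode [14], so $\mathbb P(|S|=n)\ge1/(N+1)$. Let $\chi$ be the square root of the law conditioned on $|S|=n$, and put $g_j=\sqrt{\theta_j/(1-\theta_j)}$. Then
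$$
\|D\chi\|^2=n+\mathbb E_{\chi^2}\Big[\sum_{j\in S}g_j^{-1}\sum_{k\notin S}g_k\Big].
$$
By Hoeffding's inequality, both sums, and also $\sum_{j\in S}X(z_j)$, lie within $o(N)$ of their unconditioned means with conditional probability tending to one. Letting $N\to\infty$ and then $T\to\infty$ gives $\limsup\mathcal E(\psi)\le e$.

**Step 3: lower energy bound.** Divide $[0,\infty)$ into $[T,\infty)$ and finitely many short intervals, cutting at non-atoms of $\nu$. Let the $i$th interval have left endpoint $y_i$ and contain $N_i$ nodes, of which $k_i=N_it_i$ belong to $S$. Split $D=\sum_iD_i$ accordingly.

Cauchy–Schwarz gives $\|D_i\psi\|^2\le\mathbb E[k_i(N_i-k_i+1)]$, with expectation under $\psi^2$. A second application gives
$$
\frac{\|D\psi\|^2}{N^2}\le\lambda'\sum_i\frac{N_i}NR(y_i)\,\mathbb E[t_i(1-t_i)]+o(1),\qquad\lambda'=\sum_i\frac{N_i}{NR(y_i)} .
$$
Given $\tau>0$, take $T$ large and then the intervals short. For large $N$ we have $|\lambda'-\lambda|\max_iR(y_i)\le\tau$, since the unbounded interval contributes at most $\nu([T,\infty))+o(1)$. We also have $\lambda\sum_i(N_i/N)(R\theta^2)(y_i)\le-e+\tau$.

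Now use $X(z_j)\ge X(y_i)$ on the $i$th interval and the identity $Xt-Rt(1-t)=R(t-\theta)^2-R\theta^2$. This gives
$$
\mathcal E(\psi)\ge e-2\tau-o(1)+\lambda\Delta\sum_i\frac{N_i}N\,\mathbb E\big(t_i-\theta(y_i)\big)^2 .
$$
Together with Step 2, this proves (14). ∎

### 3.2 Exclusion of poles

By (8), the functions $Y_+=q'/(Nq)$ and $Y_-=1+p'/(Np)$ solve
$$
Y'/N=-Y^2+a_NY-b_N .
$$
We control them along progressive paths, as in Liouville–Green theory. Put
$$
Q^\pm=\{\operatorname{Im}z>0,\ \pm(\operatorname{Re}z-\mu)\ge0\}\setminus\{\mu+i\Delta\}.
$$

**Lemma 3 (Control off the real axis).**

*(a) There is an absolute constant $L$ such that $q(z)\ne0$ when $\operatorname{dist}(z,[0,\infty))\ge L$, and $p(z)\ne0$ when $|\operatorname{Im}z|\ge L$.*

*(b) Near each point of $Q^\pm$, we have $Y_\pm\to C$ uniformly. On the slit, $C$ is continued from the interior of $Q^\pm$.*

*Proof.* Suppose that, along a unit-speed path $z(t)$ tending to infinity, a meromorphic function $E$ satisfies
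$$
E'/N=E(\chi-E)+r,\qquad \operatorname{Re}(\chi\dot z)\ge c>0,\qquad E(z(t))\to0 .
$$
Let $\tau\le c/2$, and assume that $|r|<c\tau/2$ wherever $|E|=\tau$. Then $|E|<\tau$ on the whole path. Otherwise, at the last point with $|E|=\tau$, we would have $d|E|/dt\ge N(\tau(c-\tau)-|r|)>0$.

(a) By symmetry, assume $\operatorname{Im}z\ge0$. Both $|a_N-1|$ and $|b_N|$ are at most $1/\operatorname{dist}(z,[0,\infty))$. Apply the observation to $E=Y_+$ and $\chi=1$ on the ray from $z$ with direction $e^{i\pi/4}$. Apply it to $E=Y_--1$ and $\chi=-1$ with direction $e^{3i\pi/4}$. Both rays stay at distance at least $L/\sqrt2$ from $[0,\infty)$.

(b) Take $E=Y_\pm-C$ and $\chi=h$, so that $r=(a_N-a)Y_\pm-(b_N-b)-C'/N$. Along the flow $\dot z=i\overline{R(z)}$,
$$
\operatorname{Re}(h\dot z)=-|R(z)|^2\operatorname{Im}\int\frac{d\nu(x)}{(z-x)R(x)}>0 .
$$
From the slit, the flow enters the interior of $Q^\pm$. From the segment below $\mu+i\Delta$, a short, slightly tilted segment does so while preserving the inequality. In the interior, $|\operatorname{Re}z-\mu|$ increases, and $\operatorname{Im}z$ increases with speed $\operatorname{Re}R\ge|\operatorname{Re}z-\mu|$.

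Once $\operatorname{Im}z$ is large, continue along the ray with direction $\pm1+i$. There $h^2=a^2-4b$ is close to $1$, and $h\to\pm1$ by dominated convergence. Thus $\operatorname{Re}(h\dot z)\ge c>0$ on the entire path, and $E\to0$ at infinity. Lemma 2 makes $r$ uniformly small wherever $|E|\le1$. These bounds also hold for all sufficiently small translates of the path, which proves (b). ∎

It remains to exclude isolated zeros near the real axis. The identities (4) allow the zeros of each polynomial to control those of the other. Define
$$
\Sigma^\pm=\{z:|\operatorname{Im}z|\le\eta\pm(\operatorname{Re}z-\mu)\},\qquad z_*=\mu+i\eta/2 .
$$

**Theorem 2 (Zero-free sectors).** *There is $\eta\in(0,\Delta)$ such that, for all large $N$, $q$ has no zero in $\Sigma^+$ and $p$ has no zero in $\Sigma^-$. Moreover,*
$$
\big|f_\pm'(z)/f_\pm(z_*)\big|=\exp\big(N\Phi_N(z)+o(N)\big) \tag{15}
$$
*locally uniformly in the interior of $\Sigma^\pm$.*

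*Proof.* **Step 1: zero-freeness implies (15).** Suppose that, along a subsequence, each compact subset of the two interiors is eventually free of zeros of the corresponding polynomial. Then $Y_\pm$ is locally bounded there. Lemma 3 and Vitali's theorem give $Y_\pm\to C$. By (4) and (11), it remains to prove
$$
N^{-1}\log|F(z_*)|\to\Phi(z_*),\qquad F:=\frac{f_+'}{Nf_+}=\frac\omega{pq}=Y_--Y_+ .
$$
At $z^\dagger=\mu+2i\Delta$, Lemma 3 shows that $F$ tends to the nonzero boundary value of $h$ from the right. Also, $F'/F=N(a_N-Y_+-Y_-)$. Integrate this from $z^\dagger$ to $z_*$, using a path $\gamma_\pm\subset Q^\pm$ for the term $Y_\pm$. We obtain
$$
N^{-1}\log|F(z_*)|\to\tfrac12\operatorname{Re}\Big(\int_{\gamma_+}h+\int_{\gamma_-}h\Big)=\Phi(z_*),
$$
because the two boundary values of $\Phi$ at $z^\dagger$ are opposite.

**Step 2: continuation.** For $\lambda\in(0,1]$, replace the nodes by $\lambda z_j$, keeping $\beta=N$. By Theorem 1 the principal pairs extend continuously to $\lambda=0$, where they become the Padé pair of $e^{-Nz}$.

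The dilated measure $\nu^\lambda$ is regular, with parameters $(\lambda\mu(\lambda),\lambda\Delta(\lambda))$ obtained from (9). By the implicit function theorem and uniqueness, these parameters extend continuously to $(0,1)$ at $\nu^0=\delta_0$. Formula (11) shows that $\Phi^\lambda(z)$ is jointly upper semicontinuous. We can therefore fix $\eta<1/2$, smaller than all these gaps, such that $\Phi^\lambda<0$ on the square $\Sigma_\lambda^+\cap\Sigma_\lambda^-$ for all $\lambda\in[0,1]$.

Saff and Varga [15] proved that the numerator of the type $(k,l)$ Padé approximant of $e^t$ has no zero in $|t|<l+1$, and none in $\operatorname{Re}t\ge0$ if $k\le l+2$. Apply this with $(k,l)=(n,n-1)$ to $q$, and with $(n-1,n)$ to the reflection of $p$. Both sectors are thus zero-free at $\lambda=0$.

Suppose that zero-freeness fails for infinitely many $N$, first at $\lambda_N>0$. At that parameter the open sectors are zero-free, and some zero $\zeta_N$ lies on a boundary. We treat $q(\zeta_N)=0$; the other case is symmetric.

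By Lemma 3(a), we may assume that $\lambda_N\to\lambda$ and $\zeta_N\to\zeta\in\partial\Sigma^+_\lambda$. The node measures converge to $\nu^\lambda$, so Lemma 3 and Step 1 apply to this sequence. Lemma 3(b) and conjugation force $\zeta$ to lie strictly to the left of the center of the square.

Hence the segment $[z_*,\zeta]$ lies in the square and in the interior of $\Sigma_\lambda^-$. Integrating (15) and using (12) gives $f_-(\zeta_N)/f_-(z_*)\to1$. This contradicts $f_-(\zeta_N)=0$. ∎

### 3.3 The error in physical space

**Theorem 3 (Exact rate of the principal network).** *Let $\nu_N\to\nu$ with $\nu$ regular, let $\ell_N\to\ell\in(0,\infty]$, and let $x_N\ge1/2$. Assume that $\Phi$ is continuous on $[0,\infty)$ and that*
$$
\Phi<0\ \text{ on }[0,\mu],\qquad\kappa:=\sup_{0<z<\ell}\big(\Phi(z)-z\big)<0 .
$$
*Then, for large $M$, the principal pair defines a zero-loss network $G_M\in\mathcal V_M$, and*
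$$
\lim_{M\to\infty}\|u-G_M\|_\varepsilon^{1/M}=e^{4\kappa}.
$$

*Proof.* **Step 1: no real poles.** Theorem 2 excludes zeros of $q$ on $[\mu,\infty)$. Integrating (15) from $z_*$ to $\mu$ and then along the real axis gives $f_-/f_-(z_*)\to1$ uniformly on $[0,\mu]$. So there are no zeros on this interval either.

On $(-\infty,0)$, the function $f_-$ is analytic with nonvanishing derivative. Thus $q$ has at most one real zero, counted with multiplicity. Its degree is even, so it has none.

**Step 2: the residual.** Put $r=p/(qf_+(0))$ and $v=r'+Nr$. Then $r(0)=1$, and $v$ is a constant multiple of $\omega/q^2$. By Step 1 and (15),
$$
|v(z)|=\exp\big(N(\Phi_N(z)-z)+o(N)\big)
$$
locally uniformly on $[0,\infty)$. We claim that
$$
\|v\|_{L^\infty(0,\ell_N)}=e^{N\kappa+o(N)},\qquad\|v\|_{L^1(0,\ell_N)}\le e^{N\kappa+o(N)}. \tag{16}
$$
By (12), only the upper bound on the tail when $\ell=\infty$ needs proof.

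Fix $\tau>0$. The mean of $\log(\max(t,x)/|t-x|)$ over $t\in[T,2T]$ is bounded uniformly in $x\ge0$ and $T$. It is $O(T^{-1/2})$ for $x\le\sqrt T$. By tightness, for a large fixed $T$ there is $t=t_N\in[T,2T]$ with
$$
\prod_j\max(t,z_j)\le e^{\tau N}|\omega(t)| .
$$
The zeros of $q$ are uniformly bounded, by Lemma 3(a) and Theorem 2. If $T$ is large enough, it follows that for $t\le z\le\ell_N$,
$$
\frac{|v(z)|}{|v(t)|}\le e^{2\tau N}\Big(\frac tz\Big)^{N+1}\prod_j\frac{\max(z,z_j)}{\max(t,z_j)}\le2e^{2\tau N}\Big(\frac tz\Big)^2 .
$$
Here the first $N-1$ factors are at most $z/t$, and the last is at most $2$ because $z_N\ge\ell_N/2$. This proves (16).

**Step 3: the error.** We have
$$
r(z)-e^{-Nz}=\int_0^ze^{-N(z-t)}v(t)\,dt .
$$
By (16), this difference and its derivative are at most $e^{N\kappa+o(N)}$ in both $L^1$ and $L^\infty$. In particular, $N\int_0^{\ell_N}r\to1$, so (6) defines $G_M$.

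The solution $u$ is given by the same quotient with $e^{-Nz}$ in place of $r$, which proves the upper bound. For the lower bound, observe that
$$
\varepsilon^2(G_M-u)''+\varepsilon(G_M-u)'=-v\Big/\Big(N^2\int_0^{\ell_N}r\Big),
$$
and apply (16). Finally, $N/M\to4$. ∎

## 4 Benchmark Grids

Table 1 summarizes the results of this section.

| Grid | Regime | Limit of $\Vert u-G_M\Vert_\varepsilon^{1/M}$ |
|---|---|---|
| Uniform | mesh Péclet number $P<\log(1+\sqrt2)$ | $\sinh^4P$ |
| Equispaced in the layer | $N\varepsilon\log3\le1$ | $1/9$ |
| Graded | $M\varepsilon\to0$ | $1/86.28\ldots$ |
| Graded and clustered | $M\varepsilon\to0$ | $1/86.28\ldots$, with an inaccurate second solution |

*Table 1. Rates of the principal network.*

### 4.1 Grid 1: Uniform Nodes

Let $\nu$ be uniform on $[0,2P]$. Then (9) gives $\mu=P$ and $\Delta=P/\sinh P$. With $z=P+\Delta\sinh\vartheta$, integration yields
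$$
h=\frac1{2P}\log\frac{\sinh(\vartheta+P)}{\sinh(\vartheta-P)},
$$
and, for real $z$,
$$
\Phi=(z-P)\operatorname{Re}h+\frac12\log\Big|\frac{\cosh\vartheta-\cosh P}{\cosh\vartheta+\cosh P}\Big| .
$$
Thus $\Phi$ is continuous and symmetric about $P$. Its derivative $\operatorname{Re}h$ is positive for $z>P$ and exceeds $1$ for $z>2P$. Taking limits at $z=0$ and $z=\infty$ gives
$$
\max_{[0,2P]}\Phi=\Phi(0)=\log\sinh P,\qquad\sup_{z\ge2P}(\Phi(z)-z)=-P. \tag{17}
$$

**Corollary 1 (Sharp Péclet threshold).** *Let $x_j=j/N$ and $1/(2N\varepsilon)\to P\in(0,\infty)$. If $\sinh P<1$, the principal network exists for large $M$, and $\|u-G_M\|_\varepsilon^{1/M}\to\sinh^4P$. If $\sinh P>1$, then for large $M$ the principal $p/q$ has a pole in the physical interval $(0,1)$.*

*Proof.* The first assertion follows from Theorem 3 and (17), with $\ell=2P$.

For the second, put $d_j=\int_{z_j}^{z_{j+1}}|f_-'/f_-(z_*)|$ and let $\delta$ be the node spacing. Theorem 2 gives $p'/p=O(N)$ on $[0,\mu]$. For $z\in(z_j,z_{j+1})$,
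$$
\Big|\frac{\omega(z+\delta)}{\omega(z)}\Big|=\frac{z+\delta-z_1}{z_N-z}\le\frac{j+1}{N-j-1}.
$$
Hence $d_{j+1}/d_j=O(j/N)$ for $j\le N/4$. For a small fixed $c>0$, it follows that $\sum_{2\le j\le cN}d_j=o(d_1)$. By (12) and (15), we then have $d_1\ge e^{N\Phi(0)-o(N)}$.

The integral of $|f_-'/f_-(z_*)|$ over the rest of $[z_1,\mu]$ is at most $e^{N\Phi(2Pc)+o(N)}$, and $f_-(\mu)/f_-(z_*)\to1$. Since $\Phi(0)>\max(0,\Phi(2Pc))$, we obtain $f_-(z_2)/f_-(z_*)=o(d_1)$.

As $N$ is odd, (4) gives $f_-'<0$ on $(z_1,z_2)$. Therefore $f_-(z_1)>0$. The polynomial $p$ has odd degree and no zero in $(-\infty,\mu]$, so it is negative there. Thus $q(z_1)<0<q(\mu)$, and $p/q$ has a pole between these points. ∎

### 4.2 Grid 2: Equispaced Layer Nodes

The two quantities in (17) balance when $\sinh P=e^{-P}$, that is, when $2P=\log3$.

**Corollary 2 (An elementary thickness-uniform grid).** *Let $x_j=j\varepsilon\log3$ for $j<N$, and let $x_N=1$. There is $M_0$ such that the principal network exists for all $M\ge M_0$ and $0<\varepsilon\le1/(N\log3)$. Uniformly over these $\varepsilon$,*
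$$
\|u-G_M\|_\varepsilon^{1/M}\to1/9 .
$$

*Proof.* Every sequence of such parameters with $M\to\infty$ has a subsequence along which $\ell_N$ converges in $[\log3,\infty]$. Theorem 3 applies to this subsequence with $\kappa=-\frac12\log3$. ∎

### 4.3 Grid 3: Optimally Graded Nodes

Let $k=0.9089\ldots$ be the modulus for which the complete elliptic integrals satisfy $\mathbf K=2\mathbf E$. Primes denote the complementary modulus and integrals.

Let $E_n$ be the least uniform error in approximating $e^{-t}$ on $[0,\infty)$ by real rational functions of degree at most $n$. Gonchar and Rakhmanov [12] proved that
$$
E_n^{1/n}\to e^{-\pi\mathbf K'/\mathbf K}=1/9.28902\ldots,
$$
a constant identified in this form by Magnus. Put $\sigma_*=e^{2\pi\mathbf K'/\mathbf K}=86.28\ldots$.

Set $\gamma=\pi^2/(2\mathbf K^2)$, $\alpha=2\arccos k$, and $c_*=\sqrt\gamma/(2\mathbf K)$. Define $R$ by $\mu+i\Delta=\gamma e^{i\alpha}$, and let
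$$
\frac{d\nu_*}{dx}=c_*\int_x^\infty\frac{dt}{t^{3/2}R(t)},\qquad x>0 .
$$
This density is modeled on the equilibrium measure in [12]. We verify the required properties directly.

**Corollary 3 (Collocation attains the optimal rate).** *Choose the nodes by $\nu_*([0,z_j])=(j/N)\,\nu_*([0,\ell_N])$. If $M\to\infty$ and $M\varepsilon\to0$, the principal network exists for large $M$, and*
$$
\|u-G_M\|_\varepsilon^{1/M}\to1/\sigma_* .
$$
*On the other hand,*
$$
\liminf_{\varepsilon\to0}\ \inf_{G\in\mathcal V_M}\|u-G\|_\varepsilon\ge E_{2M}=(\sigma_*+o(1))^{-M}.
$$

*Proof.* The substitution $t=\gamma\tan^2(\varphi/2)$ gives
$$
\int_0^\infty\frac{dt}{\sqrt tR}=\frac{2\mathbf K}{\sqrt\gamma},\qquad\int_\gamma^\infty\frac{dt}{t^{3/2}R}=\frac{\mathbf K-2\mathbf E+2k'}{\gamma^{3/2}} .
$$
The first formula shows that $\nu_*$ has mass one. On the arc $t=\gamma e^{i\varphi}$ we have $R^2=2\gamma t(\cos\varphi-\cos\alpha)$, so
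$$
\int_{\gamma e^{i\alpha}}^\gamma\frac{dt}{\sqrt tR}=-\frac{i\mathbf K'}{\sqrt\gamma},\qquad\int_{\gamma e^{i\alpha}}^\gamma\frac{dt}{t^{3/2}R}=-\frac{2k'+i(2\mathbf E'-\mathbf K')}{\gamma^{3/2}} .
$$
Legendre's relation and $\mathbf K=2\mathbf E$ give $2\mathbf E'-\mathbf K'=\pi/\mathbf K$. Therefore the function
$$
\tilde h(z)=i\pi c_*\int_{\gamma e^{i\alpha}}^z\frac{dt}{t^{3/2}R(t)}
$$
satisfies $\tilde h(+\infty)=1$, and $\tilde h=1-i\pi\,d\nu_*/dx$ on $(0,\infty)$.

Both $\tilde h$ and $R$ change sign across the slit. Hence $\tilde h/R$ is holomorphic in the upper half-plane, and $\tilde h(-\infty)=-1$. Since $\tilde h'$ is real on $(-\infty,0)$, so is $\tilde h$. Moreover, $\tilde h/R$ is $O(|z|^{-1/2})$ at zero and equals $(z-\mu)^{-1}+O(|z|^{-5/2})$ at infinity. Reflection and Cauchy's formula give
$$
\frac{\tilde h(z)}{R(z)}=\int\frac{d\nu_*(x)}{(z-x)R(x)} .
$$
The first two terms at infinity yield (9) with $\lambda=1$. Thus $\nu_*$ is regular and $h=\tilde h$.

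It follows that $\Phi'=1$ on $(0,\infty)$. Integration by parts along the arc gives $\Phi(\gamma)=\gamma-\pi c_*\mathbf K'/\sqrt\gamma$. The density is $O(x^{-1/2})$ at zero, so $\Phi$ is continuous there, and
$$
\Phi(z)=z-\frac{\pi\mathbf K'}{2\mathbf K}\qquad(z\ge0).
$$
Since $\Phi(\mu)<0$, we have $\Phi<0$ on $[0,\mu]$. Also $x_N=1$, $\ell_N\to\infty$, and $\nu_N\to\nu_*$. Theorem 3 now gives the first assertion.

For the second, $-\varepsilon G'(\varepsilon t)$ is rational of degree at most $2M$. It approximates $e^{-t}/(1-e^{-1/\varepsilon})$ on $[0,1/\varepsilon]$ within $\|u-G\|_\varepsilon$. Normalize its coefficients and pass to a convergent subsequence as $\varepsilon\to0$. The limiting rational function obeys the limiting error bound outside a finite subset of $[0,\infty)$. After cancellation of common factors, it obeys the bound everywhere. ∎

### 4.4 Grid 4: Clustered Nodes

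The last example shows that a selection rule is necessary even for the optimal node distribution.

**Theorem 4 (An inaccurate global minimizer).** *There is $\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $M\ge2$, and let $c_1,\dots,c_{M-1}\in(0,1)$ be distinct. For all sufficiently small $\delta>0$, the nodes*
$$
\delta,\ 2\delta,\ 3\delta,\qquad c_m\pm\delta,\ c_m\pm3\delta\quad(1\le m<M)
$$
*admit a zero-loss network with $\|u-G\|_{L^\infty(0,1)}\ge1/2$.*

*Proof.* We work in the physical variable. We seek a solution of (5) consisting of $\varepsilon\xi_0$, the points $c_m+\delta\xi_m$, and their conjugates. Multiply the first equation by $\varepsilon$ and the others by $\delta$.

The resulting system is smooth at $\delta=0$ and decouples there. Indeed, the four nodes of a cluster cancel its two poles in every other equation. With $\xi=s+iy$, the limiting equations are the critical point equations of
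$$
F_0=2s+3\log|\xi|^2-2\log y,\qquad F_1=\sum_{a=\pm1,\pm3}\log|\xi-a|^2-2\log y .
$$
The first is solved by $\xi_0=-2+i\sqrt2$. The second is solved by $\xi_m=iy$ with $3y^4+10y^2=9$, so that $0<y<1$. At both points $F_{ss}<0<F_{yy}$, so the Hessians are nonsingular. The implicit function theorem gives a pair without real poles for small $\delta$.

The factor of $\omega/q^2$ belonging to each four-node cluster is uniformly bounded on $\mathbb R$ and tends to $1$ almost everywhere. Apply dominated convergence to $f_+(x)=\int_{-\infty}^x\beta\omega e^{\beta t}q^{-2}dt$. As $\delta\to0$, it gives
$$
\frac pq\to\frac{x-3\varepsilon}{x^2+4\varepsilon x+6\varepsilon^2}\quad\text{uniformly on }[0,1].
$$
The integral of the limit is $\log(1/\varepsilon)+O(1)$ over $[0,1]$ and $\frac34\log(1/\varepsilon)+O(1)$ over $[\varepsilon^{3/4},1]$. For small $\varepsilon$, formula (6) therefore defines a network whose value at $\varepsilon^{3/4}$ is close to $3/4$. Since $u(\varepsilon^{3/4})\to0$, the claim follows. ∎

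Now let $M\to\infty$ and $M\varepsilon\to0$. Choose the centers so that the points $c_m/(N\varepsilon)$ have limiting distribution $\nu_*$ and one center exceeds $1/2$. Take $\delta\le\varepsilon$ small enough for Theorem 4. By Theorem 3, the principal network on this grid converges at the optimal rate. The network of Theorem 4 has the same zero loss on the same grid and does not converge.

## 5 Conclusion

For the model outflow layer, integrated Cauchy collocation can attain the best thickness-uniform rate of its trial space, using only residual samples and boundary data. The node distribution determines the rate through $\Phi$. Among the zero-loss networks, the one that achieves this rate is identified by the smallest sum of atom centers.

The analysis covers the homogeneous constant-coefficient problem (1) with $4M-1$ nodes. It does not treat oversampled losses or show that gradient-based training finds the principal network. The Péclet threshold concerns the principal solution and does not rule out other zero-loss networks above it. Source terms, variable convection, and higher dimensions remain open.
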